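# Truncated Convolutional Framelets: A Fejér–Riesz Theorem for Orthonormal Filter Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of deep convolutional framelets, a layer with too few filter channels for perfect reconstruction acts as a shrinkage operator. However, the theory does not say *which* shrinkages a given number of channels can produce. Here we answer this question for a single layer. We show that the frequency responses of $q$ orthonormal filters of length $d$ form a convex set, equal to the set of responses of the semidefinite relaxation. The same holds for arbitrary prescribed channel gains, and the case $q=1$ is the Fejér–Riesz theorem. Every response has a unique realization of minimum delay. For interior responses, its filters are eigenvectors of a Toeplitz matrix plus $\mathrm{diag}(0,\dots,d-1)$, and the $j$-th filter has exactly $j-1$ zeros in the unit disk. Consequently, training under the orthonormality constraint is a convex problem, and hard truncation of channels can implement soft shrinkage exactly. For multi-channel inputs and for images, convexity fails for every nontrivial $q$, and we determine how many channels of fractional gain restore it: $p$ for $p$ input channels, and $d$ for $d\times d$ filters.

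## 1. Introduction

Yin et al [19] introduced convolution framelets, which expand a signal by multiplying its Hankel matrix by a non-local basis on the left and a local basis on the right. Ye, Han and Cha [18] identified this expansion with an encoder-decoder convolutional network. They observed that, when channels are scarce, the encoder and decoder filters can be chosen so that $\Psi\tilde\Psi^*$ is an orthogonal projection, and they proposed the resulting low-rank approximation as the source of the network's shrinkage. Earlier, Hansen and Jensen [7] had shown that such a rank reduction is a zero-phase filter. For orthonormal $\psi_1,\dots,\psi_q$ of length $d$, its frequency response is

$$g(\omega)=\frac1d\sum_{j=1}^q|\hat\psi_j(\omega)|^2. \tag{1.1}$$

In classical subspace methods the $\psi_j$ are singular vectors of the data. In a network they are trained, which raises questions in the opposite direction:

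1. Which functions $g$ have the form (1.1)?
2. Given $g$, is there a canonical filter bank that produces it?
3. Can the best bank be computed, and how does it compare with the singular vectors?
4. Do the answers survive for multi-channel inputs and images?

For $q=1$, the first two questions are answered by the Fejér–Riesz theorem and the minimum-phase spectral factor [4, 16]. The case $q=d-1$ follows by complementation. To our knowledge, the intermediate cases have not been studied.

They amount to describing the joint $q$-numerical range of all Hermitian Toeplitz matrices, and general results on numerical ranges do not reach this far. Au-Yeung and Tsing [1] proved convexity for three Hermitian matrices of size at least three, and convexity can fail for four. Li and Poon [9] constructed large families with a convex range, using a block structure adapted to one value of $q$. Chan et al [3] showed that convexity for one $q$ does not imply convexity for the next. The rank reduction argument of Pataki [14] applies to the semidefinite relaxation of (1.1), but allows on the order of $\sqrt d$ eigenvalues strictly between 0 and 1.

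Our main contribution is that no such eigenvalue is needed. Among all relaxed solutions with a given response, we select the one whose energy arrives earliest, and we prove that it is a projection. The argument covers every prescribed spectrum, so it gives an analogue of the Schur–Horn theorem in which the diagonal entries of a matrix are replaced by its sums along diagonals.

Several ingredients come from earlier work. The eigenvalue gap in Lemma 1 is a finite block version of an inequality of Gérard and Kappeler [5, Proposition 2.1] for the Benjamin–Ono Lax operator. The link between eigenvalue multiplicities and convexity of numerical ranges appears in Gutkin et al [6]. Selection by an auxiliary linear objective is used for single spectral factors [4] and for orthogonal matrices by Ramachandran et al [15], and our duality parallels that of Lieb [10] in density functional theory.

### 1.1. Notations

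Filters have entries in $\mathbb F=\mathbb R$ or $\mathbb C$, indexed from 0, and length $d\ge2$. We write $\langle A,B\rangle=\mathrm{Tr}(A^*B)$, and $\|A\|_F$ for the Frobenius norm. The eigenvalues of a Hermitian matrix are $\mu_1\le\mu_2\le\cdots$. The symbol $\int$ denotes the mean over all frequencies. When $\mathbb F=\mathbb R$, scalar responses and symbols are even functions.

| Notation | Definition |
|---|---|
| $e(\omega)$, $\hat\psi(\omega)$ | $(e^{ia\omega})_{a=0}^{d-1}$ and $e(\omega)^*\psi$ |
| $\mathcal P$ | real-valued trigonometric polynomials of degree less than $d$ |
| $\mathcal T$, $\mathcal T_0$ | Hermitian Toeplitz matrices over $\mathbb F$, and the traceless ones |
| $\Pi$ | orthogonal projection onto $\mathcal T$ (averaging along diagonals) |
| $N$ | $\mathrm{diag}(0,1,\dots,d-1)$ |
| $\sigma_dt$ | Fejér mean $\sum_{\lvert k\rvert<d}(1-\lvert k\rvert/d)\,t_ke^{ik\omega}$ of $t=\sum t_ke^{ik\omega}$ |

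## 2. Mathematics of the frequency response

### 2.1. From Hankel truncation to Toeplitz matrices

For $f\in\mathbb C^n$, the wrap-around Hankel matrix and its generalized inverse are

$$\mathbb H_d(f)[k,a]=f[k+a],\qquad \mathbb H_d^\dagger(B)[k]=\frac1d\sum_{b=0}^{d-1}B[k-b,b].$$

Suppose that the non-local bases satisfy the frame condition $\tilde\Phi\Phi^*=I$. Then the layer of [18] computes

$$\mathbb H_d^\dagger\big(\tilde\Phi\Phi^*\mathbb H_d(f)\Psi\tilde\Psi^*\big)[k]=\frac1d\sum_{a,b}X_{ab}f[k+a-b],\qquad X=\Psi\tilde\Psi^*.$$

For real filters, a ReLU layer with opposite-phase pairs computes the same map [18]. It multiplies $f[k]=e^{-ik\omega}$, $\omega\in2\pi\mathbb Z/n$, by the *response*

$$g_X(\omega)=\tfrac1d\,e(\omega)^*Xe(\omega).$$

Without a constraint on the decoder, two channels already give every response, since a matrix supported on its first row and column has arbitrary diagonal sums. We therefore keep the projection constraint of [18], and more generally prescribe the eigenvalues of $X$.

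Fix *gains* $\lambda_1\ge\dots\ge\lambda_d$, not all equal. Let $\mathcal O_\lambda$ be the set of matrices $\sum_j\lambda_j\psi_j\psi_j^*$ with $(\psi_j)$ an orthonormal basis of $\mathbb F^d$, and put

$$\mathcal K_\lambda=\operatorname{conv}\mathcal O_\lambda,\qquad \mathcal G_\lambda=\{g_X:X\in\mathcal O_\lambda\},\qquad \delta=\max_j(\lambda_j-\lambda_{j+1}).$$

The set $\mathcal K_\lambda$ consists of the Hermitian matrices whose eigenvalues are majorized by $\lambda$ [11]. When $\lambda$ consists of $q$ ones and $d-q$ zeros, we use the subscript $q$. Then $\delta=1$, the set $\mathcal G_q$ consists of the functions (1.1), and

$$\mathcal K_q=\{X:0\preceq X\preceq I,\ \mathrm{Tr}X=q\}.$$

The Fourier coefficients of $d\,g_X$ are the diagonal sums of $X$. Hence $g_X=g_Y$ if and only if $\Pi X=\Pi Y$, and $X\mapsto g_X$ is an isomorphism from $\mathcal T$ onto $\mathcal P$. For a bounded real symbol $t$, the Toeplitz matrix $T_t=\int t\,ee^*$ satisfies

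$$\langle T_t,X\rangle=d\int t\,g_X,\qquad g_{T_t}=\sigma_dt,\qquad \mathrm{Tr}\,T_t=d\int t. \tag{2.1}$$

Moreover, $0\le t\le1$ implies $0\preceq T_t\preceq I$.

### 2.2. Eigenvalue gaps

A Toeplitz matrix can have multiple eigenvalues. Adding $N$ separates them by an amount independent of the matrix.

**Lemma 1 (Uniform Gap).** *Let $T$ be Hermitian and block Toeplitz, with $d\times d$ blocks of size $p\times p$, and let $M=N\otimes I_p+T$. Then $\mu_{j+p}(M)\ge\mu_j(M)+1$ for $1\le j\le p(d-1)$.*

*Proof.* Obtain $M_-$ by deleting the last block row and column of $M$, and $M_+$ by deleting the first. Then $M_+=M_-+I$. Cauchy's interlacing theorem gives

$$\mu_j(M)+1\le\mu_j(M_-)+1=\mu_j(M_+)\le\mu_{j+p}(M).\qquad\square$$

## 3. Main Contributions: The Responses of Orthonormal Filter Channels

### 3.1. Convexity and the minimum-delay realization

For $T\in\mathcal T$, Lemma 1 shows that $N+T$ has simple eigenvalues $\mu_1<\dots<\mu_d$. Let $v_j=v_j(T)$ be corresponding unit eigenvectors, and define

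$$X(T)=\sum_j\lambda_jv_jv_j^*\in\mathcal O_\lambda,\qquad F(T)=\sum_j\lambda_j\mu_j=\langle N+T,X(T)\rangle.$$

**Lemma 2 (Quadratic Growth).** *For all $T\in\mathcal T$ and $X\in\mathcal K_\lambda$,*

$$\|X-X(T)\|_F^2\le2\delta\big(\langle N+T,X\rangle-F(T)\big).$$

*In particular, $X(T)$ is the unique minimizer of $\langle N+T,\cdot\rangle$ on $\mathcal K_\lambda$.*

*Proof.* Put $s_k=\sum_{j\le k}(\lambda_j-v_j^*Xv_j)$. Ky Fan's maximum principle gives $s_k\ge0$ for $X\in\mathcal O_\lambda$, hence for $X\in\mathcal K_\lambda$. Also $s_d=0$. By summation by parts and Lemma 1,

$$\langle N+T,X\rangle-F(T)=\sum_{k<d}(\mu_{k+1}-\mu_k)s_k\ge\sum_{k<d}s_k. \tag{3.1}$$

Since $\|X\|_F\le\|X(T)\|_F$, a second summation by parts gives

$$\|X-X(T)\|_F^2\le2\langle X(T),X(T)-X\rangle=2\sum_{k<d}(\lambda_k-\lambda_{k+1})s_k\le2\delta\sum_{k<d}s_k.\qquad\square$$

We call $\langle N,X\rangle$ the *delay* of $X$. For $X=\sum_j\lambda_j\psi_j\psi_j^*$ it equals $\sum_{j,a}\lambda_j\,a\,|\psi_j[a]|^2$. Our main result is the following.

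**Theorem 3 (Fejér–Riesz Theorem for Orthonormal Channels).**

*(i) We have $\mathcal G_\lambda=\{g_X:X\in\mathcal K_\lambda\}$. In particular, $\mathcal G_\lambda$ is convex.*

*(ii) A function $g\in\mathcal P$ belongs to $\mathcal G_\lambda$ if and only if*

$$d\int t\,g\ \ge\ \sum_j\lambda_j\mu_j(T_t)\qquad\text{for all }t\in\mathcal P.$$

*(iii) For each $g\in\mathcal G_\lambda$, the delay has a unique minimizer $X^\circ$ on $\mathcal F=\{X\in\mathcal K_\lambda:g_X=g\}$. It belongs to $\mathcal O_\lambda$, and*

$$\|X-X^\circ\|_F^2\le2\delta\,\langle N,X-X^\circ\rangle\qquad(X\in\mathcal F). \tag{3.2}$$

*Proof.* Take any $X_0\in\mathcal K_\lambda$ and put $g=g_{X_0}$. Let $X^\circ$ minimize the delay on the compact set $\mathcal F$, and let $h=\langle N,X^\circ\rangle$. By Lemma 2,

$$\varphi(T):=F(T)-\langle T,X_0\rangle=\min_{X\in\mathcal K_\lambda}\big(\langle N,X\rangle+\langle T,X-X_0\rangle\big). \tag{3.3}$$

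The expression being minimized is affine in each of $X$ and $T$, and $\mathcal K_\lambda$ is compact and convex. The minimax theorem [17] therefore allows us to exchange $\sup_{T\in\mathcal T}$ and $\min_X$. The supremum over $T$ equals $\langle N,X\rangle$ on $\mathcal F$ and is infinite elsewhere. Hence $\sup\varphi=h$.

For $X\in\mathcal F$ we have $\langle T,X\rangle=\langle T,X_0\rangle$, so Lemma 2 becomes

$$\|X-X(T)\|_F^2\le2\delta\big(\langle N,X\rangle-\varphi(T)\big). \tag{3.4}$$

Choose $T^{(k)}$ with $\varphi(T^{(k)})\to h$. Taking $X=X^\circ$ in (3.4) shows that $X(T^{(k)})\to X^\circ$. Since $\mathcal O_\lambda$ is closed, $X^\circ\in\mathcal O_\lambda$, which proves (i). Passing to the limit in (3.4) for general $X\in\mathcal F$ gives (3.2), and hence uniqueness.

Finally, the summation by parts in (3.1) also shows that $\min_{X\in\mathcal K_\lambda}\langle T_t,X\rangle=\sum_j\lambda_j\mu_j(T_t)$. By (2.1), the inequalities in (ii) describe all supporting half-spaces of the compact convex set $\mathcal G_\lambda$. $\square$

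**Remark 1.** Suppose that a layer multiplies $d$ orthonormal channels by arbitrary gains in $[0,1]$ with integer sum $q$. By (i), some layer with $q$ orthonormal channels and unit gains has exactly the same output on every input. More generally, $\mathcal G_{\lambda'}\subseteq\mathcal G_\lambda$ whenever $\lambda'$ is majorized by $\lambda$.

### 3.2. Properties of minimum-delay filter banks

All responses in $\mathcal G_\lambda$ have mean $\frac1d\sum_j\lambda_j$. Interiors are taken within this hyperplane of $\mathcal P$.

**Theorem 4 (Global Coordinates).** *The map $T\mapsto g_{X(T)}$ is a real-analytic diffeomorphism from $\mathcal T_0$ onto the interior of $\mathcal G_\lambda$. The minimum-delay realization of $g_{X(T)}$ is $X(T)$.*

*Proof.* See Appendix A. $\square$

Thus $d-1$ unconstrained parameters describe all interior responses of real banks, although the banks span a family of subspaces of dimension $q(d-q)$. The canonical filters satisfy an oscillation theorem.

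**Proposition 5 (Zeros of the Filters).** *For every $T\in\mathcal T$, the polynomial $\sum_av_j(T)[a]z^a$ has no zero on the unit circle and exactly $j-1$ zeros inside it, counted with multiplicity.*

*Proof.* Suppose that it equals $(z-\zeta)u(z)$ with $|\zeta|=1$. Then $v_j=u_+-\zeta u_-$, where $u_+=(0,u)$, $u_-=(u,0)$ and $u\ne0$. The Hermitian matrix $B=N+T-\mu_jI$ annihilates $v_j$, so $u_+^*Bu_+=u_-^*Bu_-$. In the notation of Lemma 1, the difference of these numbers is $u^*(M_+-M_-)u=\|u\|^2$, a contradiction.

By the argument principle, the number of zeros of $v_j(sT)$ in the disk is therefore constant for $0\le s\le1$. At $s=0$ the polynomial is a multiple of $z^{j-1}$. $\square$

For $q=1$ we recover the minimum-phase factor. As in that case, the factorization can be computed from the response alone.

**Proposition 6 (Spectral Factorization Algorithm).** *Let $g\in\mathcal G_\lambda$, and let $G\in\mathcal T$ satisfy $g_G=g$. Starting from $T^{(0)}=0$, iterate*

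$$T^{(k+1)}=T^{(k)}+\delta^{-1}\big(\Pi X(T^{(k)})-G\big).$$

*Then $X(T^{(k)})\to X^\circ$. If $g=g_{X(T)}$ with $T\in\mathcal T_0$, then $\|X(T^{(k)})-X^\circ\|_F\le\delta\|T\|_F/\sqrt k$.*

*Proof.* See Appendix A. $\square$

### 3.3. Soft shrinkage by hard truncation

Theorem 3 also gives sufficient conditions that can be read directly from the response.

**Corollary 7 (Explicit Responses).** *Let $0<q<d$.*

*(i) If $0\le t\le1$ and $\int t=q/d$, then $\sigma_dt\in\mathcal G_q$.*

*(ii) If $g\in\mathcal P$ has degree at most $r<d$ and mean $q/d$, and $\frac r{2d}\le g\le1-\frac r{2d}$, then $g\in\mathcal G_q$.*

*Proof.* For (i), note that $T_t\in\mathcal K_q$ and apply (2.1) and Theorem 3.

For (ii), let $\Lambda$ multiply the $k$-th Fourier coefficient by $|k|$. Szegő's form of Bernstein's inequality [20, Chapter X] states that $\|\Lambda u\|_\infty\le r\|u\|_\infty$ for trigonometric polynomials of degree at most $r$. On this space $\sigma_d=I-\Lambda/d$, so the Neumann series gives

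$$\|\sigma_d^{-1}u\|_\infty\le(1-r/d)^{-1}\|u\|_\infty. \tag{3.5}$$

Taking $u=g-\frac12$ shows that $t=\sigma_d^{-1}g$ satisfies the hypotheses of (i). $\square$

### 3.4. Training of the filter channels

The output of the layer is linear in its response. Hence the least-squares training loss, like any loss that is convex in the output, is a convex function of $g_X$.

**Theorem 8 (Exact Convex Training).** *Let $L:\mathcal P\to\mathbb R$ be convex and differentiable, and let $\varepsilon>0$.*

*(i) The minimum of $L(g_{\Psi\Psi^*})$ subject to $\Psi^*\Psi=I_q$ equals the minimum of $L(g_X)$ on $\mathcal K_q$.*

*(ii) The function $J(X)=L(g_X)+\varepsilon\langle N,X\rangle$ has a unique minimizer on $\mathcal K_q$. It is a rank-$q$ projection whose loss exceeds the minimum in (i) by at most $\varepsilon q(d-q)$.*

*(iii) The function $T\mapsto J(X(T))$ has exactly one stationary point in $\mathcal T_0$, and this point yields the minimizer in (ii).*

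*Proof.* See Appendix B. $\square$

**Remark 2.** The choice of coordinates matters. Take $d=3$, $q=1$ and a real unit filter $(a,b,c)$, and fit the response of $(1,0,1)/\sqrt2$ in $L^2$. The squared error is proportional to $b^2(a+c)^2+(ac-\frac12)^2$. Near $(0,1,0)$ this equals $\frac14+a^2+ac+c^2$ plus terms of order four, so the filter coefficients have a strict spurious local minimum.

We next compare trained filters with singular vectors. Consider a real stationary signal with spectral density $S$, observed in independent white noise of unit variance. The mean squared error of a response $g$ is

$$R(g)=\int\big(S(1-g)^2+g^2\big)=\int W+\int(1+S)(g-W)^2,$$

where $W=S/(1+S)$ is the Wiener filter. Let $g_{d,q}$ be the response of $q$ leading eigenvectors of $T_S$. These are the population counterparts of the leading right singular vectors of the Hankel matrix.

**Proposition 9 (Trained Filters versus Singular Vectors).** *Let $S$ be positive and Lipschitz, with level sets of measure zero. If $q$ is an integer nearest to $d\int W$, then*

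$$\min_{g\in\mathcal G_q}R(g)=\int W+O(d^{-2}).$$

*In contrast, $\liminf_{d\to\infty}\min_qR(g_{d,q})\ge\int\min(S,1)$.*

*Proof.* See Appendix B. $\square$

When $S$ is uniformly close to 1, the ratio of the two integrals is close to 2. This is the familiar gap between keeping or discarding each frequency and shrinking it optimally. Here it arises from the choice of singular vectors, since other projections close it.

## 4. Multi-Channel Inputs and Images

We now consider real filters on a $d_1\times d_2$ window with $p$ input channels, so that $\hat\psi(\omega)\in\mathbb C^p$. A symmetric matrix $X=\sum_j\lambda_j\psi_j\psi_j^\top$ of size $pd_1d_2$ has the $p\times p$ response

$$g_X=\frac1{d_1d_2}\sum_j\lambda_j\hat\psi_j\hat\psi_j^*.$$

In this section and Appendices C and D, $\mathcal T$ consists of the symmetric matrices whose entries depend only on the two channels and the difference of the two positions. Again $g_X=g_Y$ if and only if $\Pi X=\Pi Y$. Let $\mathcal B=\{X:0\preceq X\preceq I\}$, and call an eigenvalue in $(0,1)$ a *fractional gain*.

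**Theorem 10 (Number of Fractional Gains).**

*(i) Every matrix in $\mathcal B$ has the same response as a matrix in $\mathcal B$ with at most $\kappa=p\min(d_1,d_2)$ fractional gains.*

*(ii) Suppose that $d_2=1$ and $p\ge2$, or that $p=1$ and $d_1=d_2\ge2$. Then $\kappa$ cannot be lowered, even for matrices of integer trace. Moreover, for every $0<q<pd_1d_2$, the set of responses of $q$ orthonormal filters is not convex.*

*Proof.* See Appendix C. $\square$

Thus the passage from signals to images, which leaves the perfect reconstruction theory of [18] unchanged, does change the theory of shrinkage. Nevertheless, so few gains are fractional that two spare rows of the window can absorb them. This gives a 2-D counterpart of Corollary 7.

**Theorem 11 (Exact Realization for Images).** *Let $g$ be a real trigonometric polynomial in two variables, with $g(-\omega)=g(\omega)$ and degree at most $r$ in each variable. Suppose that $q=d^2\int g$ is an integer and*

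$$\frac{2r+2}d\le g\le1-\frac{2r+2}d.$$

*Then $g$ is the response of $q$ real orthonormal $d\times d$ filters.*

*Proof.* See Appendix D. $\square$

## 5. Discussions

### 5.1. Relationship to joint numerical ranges

Theorem 3 says that the joint $C$-numerical range of a basis of the Hermitian Toeplitz matrices is convex for every Hermitian $C$. Over $\mathbb C$, this noncommuting family has dimension $2d-1$. No larger space containing $I$ has this property, because a convex image of the rank-one projections has dimension at most $2d-2$ (see [9]).

### 5.2. Whitened channels

In colored noise it is natural to impose $\Psi^*\Sigma\Psi=I_q$, where $\Sigma$ is a positive definite Toeplitz covariance; compare [2, 7]. The sums $\sum_j|\hat\psi_j|^2$ again form a convex set. Indeed, deleting the first or the last row and column of $\Sigma$ gives the same matrix. The proof of Lemma 1, applied to the Rayleigh quotient $v^*(N+T)v/v^*\Sigma v$, then gives gaps of at least $1/\mu_d(\Sigma)$. Lemma 2 and Theorem 3(i) follow as before, with $N$ and $\mathcal T$ replaced by $\mu_d(\Sigma)\Sigma^{-1/2}N\Sigma^{-1/2}$ and $\Sigma^{-1/2}\mathcal T\Sigma^{-1/2}$.

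## 6. Conclusions

We can now answer the four questions of the Introduction. The responses of $q$ orthonormal channels are exactly those of the matrices $0\preceq X\preceq I$ of trace $q$. Each has a unique minimum-delay projection, computable by a convergent iteration. Training is a convex problem, and its solution can have nearly half the error of the singular vectors. For multi-channel inputs and images convexity fails, and the sharp numbers of fractional gains are $p$ and $d$.

Our analysis concerns one layer acting linearly. We have not characterized the responses of several truncated layers, or the effect of a ReLU that is not cancelled by opposite-phase filters. The margins in Corollary 7 and Theorem 11 are sufficient, and we do not claim that they are optimal.

## Appendix A. Proofs of Theorem 4 and Proposition 6

Since the eigenvalues of $N+T$ are simple, $F$ and $X(\cdot)$ are real analytic. The first and second order perturbation formulas for simple eigenvalues [8] give $\nabla F(T)=\Pi X(T)$ and, for $E\in\mathcal T$,

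$$\frac{d^2}{ds^2}F(T+sE)\Big|_{s=0}=-2\sum_{j<k}\frac{\lambda_j-\lambda_k}{\mu_k-\mu_j}\,|v_k^*Ev_j|^2. \tag{A.1}$$

By Lemma 1, each quotient lies in $[0,\delta]$. Thus $F$ is concave and its gradient is $\delta$-Lipschitz.

*Proof of Theorem 4.* We first show that the Hessian is negative definite on $\mathcal T_0$. Suppose that (A.1) vanishes for some $E\in\mathcal T_0$. Choose $q$ with $\lambda_q>\lambda_{q+1}$, and let $P=\sum_{j\le q}v_jv_j^*$. Then $v_k^*Ev_j=0$ for $j\le q<k$, so $P$ commutes with $M_s=N+T+sE$ for every real $s$.

Each $M_s$ has simple spectrum. Hence $\|Pv_j(T+sE)\|$ is 0 or 1, and by continuity it does not depend on $s$. So $P$ projects onto the $q$ lowest eigenvectors of every $M_s$. For unit vectors $u\in\operatorname{ran}P$ and $w\in\ker P$, it follows that

$$u^*M_su\le w^*M_sw\qquad\text{for all }s\in\mathbb R.$$

This forces $u^*Eu=w^*Ew$ for all such $u,w$. Since $E$ commutes with $P$, it is scalar, and being traceless it is zero.

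On $\mathcal T_0$, the map $T\mapsto\Pi X(T)$ differs from the gradient of $F|_{\mathcal T_0}$ by a fixed multiple of $I$. It is therefore injective and a local analytic diffeomorphism. Its image is open, and so lies in the interior of $\Pi\mathcal K_\lambda$.

Conversely, let $X_0\in\mathcal K_\lambda$, and suppose that $\Pi\mathcal K_\lambda$ contains the closed ball of radius $\rho>0$ about $\Pi X_0$ in its hyperplane. For $0\ne T\in\mathcal T_0$, insert into (3.3) a matrix $X$ with $\Pi X=\Pi X_0-\rho T/\|T\|_F$. This gives

$$\varphi(T)\le\max_{X\in\mathcal K_\lambda}\langle N,X\rangle-\rho\|T\|_F.$$

Thus $\varphi$ attains its maximum on $\mathcal T_0$, where $\Pi X(T)=\Pi X_0$.

Finally, $\langle T,\cdot\rangle$ is constant on matrices with a given response, so $X(T)$ has minimum delay by Lemma 2. $\square$

*Proof of Proposition 6.* The iteration is gradient ascent on the function $\varphi$ of (3.3), and we use the standard estimate. With $D=\nabla\varphi(T^{(k)})$, smoothness and concavity give

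$$\varphi(T^{(k+1)})\ge\varphi(T^{(k)})+\frac{\|D\|_F^2}{2\delta},\qquad \varphi(T)\le\varphi(T^{(k)})+\langle D,T-T^{(k)}\rangle$$

for every $T\in\mathcal T$. Subtracting,

$$\varphi(T)-\varphi(T^{(k+1)})\le\frac\delta2\Big(\|T-T^{(k)}\|_F^2-\|T-T^{(k+1)}\|_F^2\Big).$$

Since $\varphi(T^{(k)})$ is nondecreasing, summation gives $\varphi(T)-\varphi(T^{(k)})\le\delta\|T\|_F^2/(2k)$. Hence $\varphi(T^{(k)})\to h$. If $g=g_{X(T)}$, then $\varphi(T)=h$. Both claims now follow from (3.4) with $X=X^\circ$. $\square$

## Appendix B. Proofs of Theorem 8 and Proposition 9

*Proof of Theorem 8.* Part (i) follows from Theorem 3(i).

Any minimizer of $J$ has minimum delay among the matrices with its response, so it is a projection by Theorem 3(iii). The minimizers thus form a nonempty convex subset of the sphere $\|X\|_F^2=q$, which is a single point. The delay on $\mathcal K_q$ ranges over an interval of length $q(d-q)$. This proves (ii).

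For (iii), let $\Gamma(X)$ be the traceless part of the gradient of $X\mapsto L(g_X)$. It lies in $\mathcal T_0$, because $g_X$ depends only on $\Pi X$. By convexity, $X$ minimizes $J$ if and only if it minimizes $\langle\varepsilon N+\Gamma(X),\cdot\rangle$ on $\mathcal K_q$. By Lemma 2, this means

$$X=X\big(\Gamma(X)/\varepsilon\big). \tag{B.1}$$

Let $H_T$ be the Hessian of $F|_{\mathcal T_0}$, which is invertible by Appendix A. Since $\langle N,X(T)\rangle=F(T)-\langle T,\nabla F(T)\rangle$, the gradient of $J(X(T))$ is $H_T\big(\Gamma(X(T))-\varepsilon T\big)$. It vanishes exactly when $T=\Gamma(X(T))/\varepsilon$. By (B.1), this holds exactly when $T=\Gamma(X_\varepsilon)/\varepsilon$, where $X_\varepsilon$ is the minimizer in (ii). $\square$

*Proof of Proposition 9.* Put $t=W+c$ with $c=q/d-\int W$, so that $|c|\le1/(2d)$. For large $d$ we have $0\le t\le1$, and $\sigma_dt\in\mathcal G_q$ by Corollary 7. Parseval's identity gives $\|\sigma_dt-W\|_2\le|c|+\|W'\|_2/d$, which proves the first claim.

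For the second, choose $\tau$ so that $E=\{S>\tau\}$ has normalized measure $q/d$, and write $g=g_{d,q}$. The leading eigenvectors maximize $\langle T_S,\cdot\rangle$ on $\mathcal K_q$, so $\int Sg\ge\int S\,\sigma_d1_E=\int1_E\,\sigma_dS$. Since $0\le g\le1$ and $\int g=\int1_E$,

$$\int|S-\tau|\,|1_E-g|=\int S(1_E-g)\le\|S-\sigma_dS\|_1\to0.$$

The level sets of $S$ are null, so the measure of $\{|S-\tau|\le\eta\}$ tends to zero with $\eta$, uniformly in $\tau$. Hence $\|g-1_E\|_1\to0$ uniformly in $q$. Therefore $R(g)=R(1_E)+o(1)\ge\int\min(S,1)+o(1)$. $\square$

## Appendix C. Proof of Theorem 10

**Upper bound.** Assume $d_2\le d_1$. Every $T\in\mathcal T$ is block Toeplitz with $d_1\times d_1$ blocks of size $\kappa$. Let $X$ minimize $\langle N\otimes I_\kappa,\cdot\rangle$ among the matrices of $\mathcal B$ with the given response, where $N$ has size $d_1$.

For $\varepsilon>0$, the minimax argument of Theorem 3, with $\mathcal B$ in place of $\mathcal K_\lambda$, provides $T\in\mathcal T$ such that $M=N\otimes I_\kappa+T$ satisfies $\langle M,X\rangle-\min_{\mathcal B}\langle M,\cdot\rangle\le\varepsilon$. In an orthonormal eigenbasis $(v_j)$ of $M$, the left side equals

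$$\sum_{\mu_j>0}\mu_j\,v_j^\top Xv_j+\sum_{\mu_j<0}|\mu_j|\,v_j^\top(I-X)v_j. \tag{C.1}$$

Both $X$ and $I-X$ dominate $X-X^2\succeq0$. By Lemma 1, at most $\kappa$ of the $\mu_j$ lie in $(-\frac12,\frac12)$. Ky Fan's principle now bounds the sum of the $pd_1d_2-\kappa$ smallest eigenvalues of $X-X^2$ by $2\varepsilon$. Letting $\varepsilon\to0$ gives $\operatorname{rank}(X-X^2)\le\kappa$, which is (i).

**A uniqueness criterion.** Call $T\in\mathcal T$ *rigid* if its kernel has a basis $u_1,\dots,u_k$ for which the responses of $u_iu_j^\top+u_ju_i^\top$, $i\le j$, are linearly independent. Let $P_0$ project onto the kernel, and let $P_-$, of rank $\nu$, project onto the negative spectral subspace.

For $0<\theta<1$, the matrix $X_\theta=P_-+\theta P_0$ minimizes $\langle T,\cdot\rangle$ on $\mathcal B$, and so does every $X\in\mathcal B$ with the same response. Applying (C.1) to $T$ shows that $X=P_-+Y$ with $Y$ supported on the kernel. If $T$ is rigid, then $X=X_\theta$.

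Hence, for rigid $T$, this response requires $k$ fractional gains. If $\nu<q<\nu+k$, we can choose $\theta$ with $\mathrm{Tr}X_\theta=q$. Then $X_\theta$ is a convex combination of rank-$q$ projections, but no projection has its response. So convexity fails for this $q$.

In what follows, $A$ is the $d\times d$ matrix with ones on the two diagonals adjacent to the main one and zeros elsewhere. Its eigenvalues $\alpha_1<\dots<\alpha_d$ are simple, and each eigenvector $s_j$ is symmetric or antisymmetric.

**Multi-channel inputs.** Let $d_1=d$ and $d_2=1$. Let $T$ act as $A-\alpha_{j_c}I$ on channel $c$, for $c=1,\dots,p$. Its kernel has one basis vector in each channel. The responses of different pairs are nonzero and occupy different matrix entries, so $T$ is rigid with $k=p$. The rank $\nu=\sum_c(j_c-1)$ can take every value from $0$ to $p(d-1)$. This proves (ii) in the first case.

**Images: sharpness.** Let $p=1$ and $d_1=d_2=d$. The matrix $T=A\otimes I-I\otimes A$ has a kernel of dimension $d$. Put $D=d+1$, and identify a filter with a polynomial in the monomials $x^ay^b$, $1\le a,b\le d$. Then $T$ multiplies by $x+x^{-1}-y-y^{-1}$ and discards the monomials outside this window. For $1\le k\le d$, the polynomial

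$$u_k=xy\,\frac{x^k-y^k}{x-y}\,\frac{1-(xy)^{D-k}}{1-xy}$$

is supported in the window. Its product with $x+x^{-1}-y-y^{-1}$ is $-(x^k-y^k)(1-(xy)^{D-k})$, in which every monomial has an exponent equal to $0$ or $D$. Hence $Tu_k=0$.

At $x=e^{-i(\eta+\xi)}$ and $y=e^{-i(\eta-\xi)}$,

$$u_k=e^{-iD\eta}\,\frac{\sin k\xi\,\sin(D-k)\eta}{\sin\xi\,\sin\eta}.$$

Up to a factor independent of $k$ and $l$, the response of the pair $k\le l$ is therefore

$$\big(\cos(l-k)\xi-\cos(l+k)\xi\big)\big(\cos(l-k)\eta-\cos(2D-k-l)\eta\big).$$

Among its four terms $\cos a\xi\cos b\eta$, exactly one has $a>b$ and $a+b<2D$, namely $(a,b)=(l+k,l-k)$. This term determines $(k,l)$, so the responses are linearly independent. In particular the $u_k$ form a basis of the kernel. Thus $T$ is rigid, and $d$ fractional gains are needed.

**Images: every $q$.** Replacing $X$ by $I-X$, we may assume $q\le d^2/2$. The matrix $B=(A-cI)\otimes(A-cI)\in\mathcal T$ has eigenvalues $\beta_i\beta_j$, where $\beta_j=\alpha_j-c$.

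Suppose that $\gamma=\beta_i\beta_j$, with $i\ne j$, has multiplicity exactly two. We claim that $B-\gamma I$ is rigid. By the symmetry of the $s_j$, the transforms of $s_i\otimes s_j$ and $s_j\otimes s_i$ are a common unimodular function times linearly independent real-valued analytic functions $U$ and $V$. The three responses are multiples of $U^2$, $UV$ and $V^2$. A relation among them would factor over $\mathbb C$ into two nonzero linear forms in $U,V$. One form would vanish identically by analyticity, which is impossible.

It remains to place such a double eigenvalue at positions $q$ and $q+1$ in the increasing list of eigenvalues of $B$. Choose an integer $0\le s<\lfloor d/2\rfloor$ with

$$2s(d-s)<q\le2(s+1)(d-s-1).$$

With $m=d-s-1$, this reads $2sm+2s<q\le2sm+2m$. Take $c=\alpha_{s+1}-\varepsilon$ with $\varepsilon\ne0$ small. Then $\beta_{s+1}=\varepsilon$, while $s$ of the other $\beta_j$ are negative and $m$ are positive.

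The list begins with the $2sm$ negative products that do not involve $\beta_{s+1}$. Next come the products that do: $\varepsilon^2$ once, and the distinct numbers $\varepsilon\beta_j$, $j\ne s+1$, exactly twice each.

- If $\varepsilon<0$, the $m$ negative pairs start at the odd positions $2sm+1,\dots,2sm+2m-1$.
- If $\varepsilon>0$, the $m$ positive pairs follow $s$ negative pairs and $\varepsilon^2$. They start at the even positions $2sm+2s+2,\dots,2sm+2s+2m$.

One of these lists contains $q$. The criterion applies with $\nu=q-1$ and $k=2$. $\square$

## Appendix D. Proof of Theorem 11

The hypothesis forces $d\ge4r+4$. Put $\ell=\lfloor d/2\rfloor-1$, so that $\ell>r$ and $d-3\le2\ell\le d-2$. The function $\tilde g=(dg-1)/(2\ell)$ takes values in $[r/\ell,1-r/\ell]$. Hence

$$\|\tilde g-\tfrac12\|_\infty\le\tfrac12(1-2r/\ell)\le\tfrac12(1-r/\ell)(1-r/d).$$

Applying (3.5) in each variable gives $\tilde g=(\sigma_\ell\otimes\sigma_d)t$ with $t$ even and $0\le t\le1$. So $\tilde g$ is the response, on an $\ell\times d$ window, of the two-level Toeplitz matrix with symbol $t$, which lies in $\mathcal B$. By Theorem 10(i),

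$$\ell d\,\tilde g=\sum_j|\hat\psi_j|^2+\sum_{i=1}^k\theta_i|\hat y_i|^2,\qquad k\le\ell,\quad0<\theta_i<1,$$

where the $\psi_j$ and $y_i$ together are orthonormal.

Append one row to this window, and let $w_1,\dots,w_k$ be unit impulses at distinct positions of the new row. Place two disjoint translates of the enlarged window inside the $d\times d$ window. In the first, use the filters

$$\psi_j\qquad\text{and}\qquad\sqrt{\theta_i}\,y_i+\sqrt{1-\theta_i}\,w_i.$$

In the second, use the same filters with the plus sign replaced by a minus sign. All these filters are orthonormal. Translation does not change Fourier moduli, and the cross terms cancel between the two copies. The squared moduli therefore sum to

$$2\ell d\,\tilde g+c=d^2g-d+c,\qquad c=2\sum_i(1-\theta_i)\in[0,2\ell].$$

The mean of this sum is the number of filters, so $c$ is an integer. The two appended rows have $2d-2k\ge d$ unused positions. Adding unit impulses at $d-c$ of them gives an orthonormal family whose squared moduli sum to $d^2g$. Taking means shows that it has $q$ members. $\square$
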